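# Algebraic Chirp Reconstruction up to the Coherence Bound with $\ell_2/\ell_2$ Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$th Delsarte-Goethals sensing matrix has $N=2^m$ rows, $N^{r+2}$ columns (binary chirps), and coherence at most $\mu=2^r/\sqrt N$. Its geometry determines every vector with fewer than about $1/(2\mu)$ nonzero entries, but when $r$ grows there are too many columns to search. This paper shows that the shift-and-multiply step of chirp reconstruction turns the search into soft decoding of a Reed-Solomon code. For every $r$ and every unit vector $f$, a deterministic algorithm lists all columns whose squared correlation with $f$ is at least $2^{-s}\mu$, in time $N^{s+O(1)}$. The exponent does not depend on $r$. It follows that the whole Delsarte-Goethals hierarchy can be list decoded in polynomial time past the Johnson radius. It also follows that, for $k\le 1/(20\mu)$, a $k$-term approximation within a factor $1+O(k\mu)$ of the best can be found in polynomial time, with no assumption on the support, the coefficients or the noise. The threshold is optimal. For a dense set of ratios $r/m$ the list can have $N^{\Omega(s)}$ members.

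## I. Introduction

In compressed sensing a $k$-sparse vector $\alpha$ with $\mathcal C$ entries is to be recovered from $N\ll\mathcal C$ measurements $f=\Phi\alpha+\nu$. Suppose the columns of $\Phi$ are unit vectors with pairwise inner products at most $\mu$ in modulus. Then Basis Pursuit and Orthogonal Matching Pursuit both recover $\alpha$ from noiseless data whenever $k<\frac12(1+1/\mu)$ [2]. Both methods examine every column, so their cost is at least $\mathcal C$.

Calderbank, Howard and Jafarpour [1] proposed to avoid this cost by combining Delsarte-Goethals matrices with the Chirp Reconstruction Algorithm of [3]. That algorithm multiplies $f$ by a shift of itself and looks for peaks in the Walsh-Hadamard spectrum, so its cost does not involve $\mathcal C$. Their $\ell_2/\ell_2$ error bound applies once the support has been found. Their argument that the support is found assumes that it is random and that the signal to noise ratio is large. For general inputs the highest peak need not belong to any chirp in the signal. A guarantee for all inputs follows if the next problem can be solved with $\tau$ of order $1/k$.

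**Definition 1.** *Euclidean list decoding at threshold $\tau$* is the problem of finding, for a given $f\ne0$, all columns $\varphi$ of $\Phi$ with $|\langle f,\varphi\rangle|^2\ge\tau\|f\|^2$.

To cover the full range of sparsity that coherence allows, one needs $\tau\approx\mu$. This is also the Johnson bound of the underlying code.

The closest earlier work is that of Calderbank, Gilbert and Strauss [4]. They treat the Kerdock case $r=0$ in randomized time $\mathrm{poly}(m,1/\tau)$, for $\tau>N^{-c}$ with a small constant $c$. They deduce $k$-term approximations within a factor $1+\epsilon+O(k^2\mu)$ of the best, and they leave the Delsarte-Goethals hierarchy as future work.

A second family of algorithms [5], [6], [7] searches among all quadratic phases. The algorithm of Briët and Castro-Silva [6] finds a nearly optimal phase, but its running time contains the factor $(1/\tau)^{O(\log 1/\tau)}$. The algorithm of Arunachalam, Dutt, Grewal and Gupte [7] runs in polynomial time, but it passes through an inverse theorem with polynomial losses. To our knowledge, no earlier method reaches $\tau\approx\mu$ in time polynomial in $N$ uniformly in $r$.

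This paper gives such a method and shows that it cannot be pushed further.

- Euclidean list decoding at threshold $2^{-s}\mu$ takes deterministic time $N^{s+O(1)}$ for every $r$ (Theorem 4).
- For $\tau\ge\mu$ it also takes deterministic time $N\cdot\mathrm{poly}(m,2^r,1/\tau)$. A randomized version finds a superset of the list in time $\mathrm{poly}(m,2^r,1/\tau)$ (Theorem 6). This answers the question left in [4].
- Sparse reconstruction with $\ell_2/\ell_2$ guarantees is possible in polynomial time for all inputs when $k\le1/(20\mu)$. From covariance data the range extends to $k\le N/(20\cdot4^r)$ (Theorem 8).
- The list can have superpolynomial size as soon as $\tau/\mu\to0$ (Theorem 9).

The main observation is that the shifted products of a Delsarte-Goethals chirp form, up to one phase for each shift, a codeword of a Reed-Solomon code concatenated with a Hadamard code. The Johnson bound of that code matches the coherence of $\Phi$.

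The tools are known. The use of all shifts goes back to Sidel'nikov and Pershakov [8]. Weighted interpolation is due to Guruswami and Sudan [9] and to Koetter and Vardy [10]. The use of Walsh-Hadamard coefficients as weights, controlled by Parseval's identity, comes from the work of Guruswami and Sudan on concatenated codes [11].

Running times count arithmetic operations and comparisons on real numbers at unit cost.

## II. Delsarte-Goethals Codes

Let $m$ be odd, $N=2^m$, and $0\le r\le (m-1)/2$. Fix a basis of $F=\mathbb F_{2^m}$, so that field elements are also binary $m$-tuples. Write $\mathrm{Tr}$ for the trace from $F$ to $\mathbb F_2$. The set $DG(m,r)$ [12], [13] consists of the binary symmetric matrices $P$ for which
$$xPy^\top\equiv \mathrm{Tr}\Big(u_0xy+\sum_{j=1}^r u_j\big(xy^{2^j}+x^{2^j}y\big)\Big)\pmod 2 \tag{1}$$
for some $u_0,\dots,u_r\in F$. The sensing matrix $\Phi$ has the $\mathcal C=N^{r+2}$ columns
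$$\varphi_{P,b}(x)=N^{-1/2}\,i^{\,xPx^\top}(-1)^{\mathrm{Tr}(bx)},\qquad P\in DG(m,r),\ b\in F,$$
where $xPx^\top$ is evaluated modulo 4. These are the columns of [1], up to order and scalar factors. For fixed $P$ they form an orthonormal basis. We write
$$\mu=\mu_r=2^r/\sqrt N .$$

The trace is invariant under squaring, so the right side of (1) equals $\mathrm{Tr}(xL_P(y))$, where
$$L_P(y)=u_0y+\sum_{j=1}^r\Big(u_jy^{2^j}+(u_jy)^{2^{-j}}\Big).$$
As a polynomial, $L_P$ has very large degree. A power of the Frobenius map lowers it.

**Lemma 1.** *For $P\in DG(m,r)$ and $y\in F$ we have $L_P(y)^{2^r}=p_P(y)$, where*
$$p_P(X)=u_0^{2^r}X^{2^r}+\sum_{j=1}^r\Big(u_j^{2^r}X^{2^{r+j}}+u_j^{2^{r-j}}X^{2^{r-j}}\Big).$$
*This polynomial has degree at most $4^r<N$, and its coefficients determine $u_0,\dots,u_r$.*

*Proof.* Raise each term of $L_P$ to the power $2^r$. The coefficient of $X^{2^{r+j}}$ is $u_j^{2^r}$. ∎

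In particular, different tuples $(u_0,\dots,u_r)$ give different matrices $P$.

For a complex $N\times N$ matrix $H$, with Frobenius norm $\|H\|_{\mathrm F}$, define
$$A_H(a,z)=\sum_{x\in F}H(x+a,x)\,(-1)^{\mathrm{Tr}(zx)},\qquad a,z\in F.$$
When $H=ff^*$, this is the Walsh-Hadamard transform of $f(x+a)\overline{f(x)}$, which is the spectrum computed in [1]. The next two identities are standard; compare [6, Section 2].

**Lemma 2.** *For every $H$ and every column $\varphi_{P,b}$,*
$$\sum_{a,z}|A_H(a,z)|^2=N\|H\|_{\mathrm F}^2, \tag{2}$$
$$\varphi_{P,b}^*H\varphi_{P,b}=\frac1N\sum_{a} i^{-aPa^\top}(-1)^{\mathrm{Tr}(ba)}A_H\big(a,L_P(a)\big). \tag{3}$$

*Proof.* For (2), apply Parseval's identity for each $a$ and sum. For (3), symmetry of $P$ gives
$$(x+a)P(x+a)^\top\equiv xPx^\top+aPa^\top+2\,xPa^\top\pmod 4, \tag{4}$$
where $x+a$ is the sum in $F$. Therefore
$$\overline{\varphi_{P,b}(x+a)}\,\varphi_{P,b}(x)=N^{-1}i^{-aPa^\top}(-1)^{\mathrm{Tr}(ba)+\mathrm{Tr}(xL_P(a))}.$$
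Multiply by $H(x+a,x)$ and sum over $x$ and $a$. ∎

The two lemmas give the usual coherence bound. Take $H=\varphi_{P',b'}\varphi_{P',b'}^*$. Then $|A_H(a,z)|$ is $1$ if $z=L_{P'}(a)$ and is $0$ otherwise. If $P\ne P'$, the polynomials $p_P$ and $p_{P'}$ agree in at most $4^r$ points. By (3),
$$|\langle\varphi_{P,b},\varphi_{P',b'}\rangle|^2\le 4^r/N=\mu^2. \tag{5}$$

## III. The Algebraic Chirp Reconstruction Algorithm

Equation (3) says that a significant chirp makes $|A_H|$ large on average along the graph of $L_P$. It says nothing about any single offset $a$, so the algorithm does not select peaks. It treats the whole array $|A_H|$ as a system of weights on the plane $F\times F$.

By Lemma 1, after a change of coordinates the graph of $L_P$ is the graph of a polynomial of low degree. By (2), the weights have bounded energy. These two facts allow one algebraic curve to contain the graphs of all significant chirps, and the chirps are then recovered as factors of its equation.

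We allow any matrix $H$ as input. Definition 1 is the case $H=ff^*$, for which $\varphi^*H\varphi=|\langle f,\varphi\rangle|^2$ and $\|H\|_{\mathrm F}=\|f\|^2$.

---

**Algorithm 1: Algebraic Chirp Reconstruction**

*Input:* a matrix $H$ with $\|H\|_{\mathrm F}=1$, and an integer $s\ge0$.
*Output:* all columns $\varphi$ with $|\varphi^*H\varphi|\ge2^{-s}\mu_r$.

1. If $s\ge r$, test every column and stop. Otherwise set $r'=r-s-1$, $D=4^{r'}$ and $\lambda=2/\mu_{r'}$.
2. For each offset $a$, compute $A_H(a,\cdot)$ by a fast Walsh-Hadamard transform.
3. For each of the $N^{s+1}$ matrices $P_0\in DG(m,r)$ with $u_0=\dots=u_{r'}=0$, perform Steps 4 to 6.
4. For all $a,z\in F$, assign the weight
$$w\Big(a,\ \big(z+L_{P_0}(a)\big)^{2^{r'}}\Big)=\big\lfloor\lambda\,|A_H(a,z)|\big\rfloor .$$
5. Use Lemma 3 below to find all polynomials $p$ of degree at most $D$ with $\sum_a w(a,p(a))\ge3N$. Keep those that Lemma 1, applied with $r'$ in place of $r$, associates with some $P_1\in DG(m,r')$.
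6. For each such $P_1$ and each $b\in F$, test $\varphi_{P_0+P_1,b}$, and output it if it meets the threshold.

---

## IV. Analysis of the Algorithm

We first recall the weighted interpolation lemma of [9], [10], and then prove that Algorithm 1 is correct. Next we reduce the number of offsets. The recovery guarantees come last.

**Lemma 3.** *Let $w$ be nonnegative integer weights on $F\times F$, with total $W\ge1$, given as a list of the nonzero values. Let $D\ge1$ and*
$$\Delta=\Big(D\sum_{a,y}w(a,y)\big(w(a,y)+1\big)\Big)^{1/2}.$$
*At most $\Delta/D$ polynomials $p\in F[X]$ of degree at most $D$ satisfy $\sum_a w(a,p(a))>\Delta$. They can be found deterministically in time $\mathrm{poly}(m,D,W)$.*

*Proof.* The number of monomials $X^{j}Y^{l}$ with $j+Dl\le\Delta$ is greater than
$$\sum_{0\le l\le\Delta/D}(\Delta-Dl)\ \ge\ \frac{\Delta^2}{2D}.$$
Vanishing to order $w(a,y)$ at every point $(a,y)$ imposes $\frac12\sum w(w+1)=\Delta^2/(2D)$ homogeneous linear conditions. So Gaussian elimination finds a nonzero combination $Q(X,Y)$ of these monomials with all the required zeros.

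If $\deg p\le D$, then $Q(X,p(X))$ has degree at most $\Delta$, and it vanishes at each $a$ to order at least $w(a,p(a))$. If these orders sum to more than $\Delta$, it is the zero polynomial, and $Y-p(X)$ divides $Q$.

There are at most $\deg_YQ\le\Delta/D$ such factors. The procedure of Roth and Ruckenstein [14] finds them with polynomially many univariate root computations. In characteristic 2, Berlekamp's algorithm performs these in deterministic polynomial time [15, Chapter 4]. ∎

**Theorem 4.** *For every $r$, every integer $s\ge0$ and every matrix $H\neq 0$, all columns $\varphi$ with*
$$|\varphi^*H\varphi|\ge2^{-s}\mu\,\|H\|_{\mathrm F}$$
*can be listed deterministically in time $N^{s+O(1)}$. The constant in the exponent is absolute. In particular, this solves Euclidean list decoding at threshold $2^{-s}\mu$.*

*Proof.* Scale $H$ so that $\|H\|_{\mathrm F}=1$ and run Algorithm 1. If $s\ge r$, there are at most $N^{s+2}$ columns to test. Assume $s<r$, and note that $2^{-s}\mu_r=2\mu_{r'}$ and $\lambda^2=4N/D$.

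For each $a$, the map $z\mapsto(z+L_{P_0}(a))^{2^{r'}}$ is a bijection of $F$, so the weights are well defined. They are integers, so $w(w+1)\le2w^2$. By (2),
$$\sum w(w+1)\le2\lambda^2\sum_{a,z}|A_H(a,z)|^2=\frac{8N^2}{D}.$$
Hence $\Delta\le\sqrt8\,N<3N$ and $W\le4N^2$. By Lemma 3, Step 5 takes time $\mathrm{poly}(N)$ and returns at most $3N$ polynomials. This proves the time bound.

Now let $\varphi_{P,b}$ meet the threshold. Write $P=P_0+P_1$ over $\mathbb F_2$, with $P_0$ as in Step 3 and $P_1\in DG(m,r')$. Let $p$ be the polynomial associated with $P_1$, so that
$$\big(L_P(a)+L_{P_0}(a)\big)^{2^{r'}}=L_{P_1}(a)^{2^{r'}}=p(a).$$
In the pass that uses this $P_0$, equation (3) gives
$$\sum_a w(a,p(a))\ \ge\ \lambda\sum_a\big|A_H(a,L_P(a))\big|-N\ \ge\ 2\lambda\mu_{r'}N-N\ =\ 3N .$$
So Step 5 finds $P_1$, and Step 6 outputs $\varphi_{P,b}$. Step 6 outputs nothing below the threshold. ∎

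The binary Delsarte-Goethals code is the Gray image of the quaternary code formed by the words $xPx^\top+2\mathrm{Tr}(bx)+c$ with $c\in\mathbb Z_4$. It has length $2N$ and relative distance $\frac12(1-\mu/\sqrt2)$ [13]. Its Johnson radius is therefore $\frac12\big(1-2^{-1/4}\sqrt\mu\big)$.

**Corollary 5.** *For every $r$ and every received word, all codewords of the binary Delsarte-Goethals code within relative Hamming distance $\frac12\big(1-2^{-s/2}\sqrt\mu\big)$ can be listed deterministically in time $N^{s+O(1)}$. The choice $s=1$ already exceeds the Johnson radius.*

*Proof.* Let $y\in\mathbb Z_4^N$ be the preimage of the received word under the Gray map, and put $f(x)=N^{-1/2}i^{y(x)}$. The relative Hamming distance to the codeword $(P,b,c)$ is
$$\tfrac12\Big(1-\mathrm{Re}\big(i^{-c}\varphi_{P,b}^*f\big)\Big).$$
Apply Theorem 4 to $ff^*$ and test the four values of $c$ for each column in the list. ∎

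When $2^r/\tau$ is small compared with $N$, a few offsets are enough, and they can be chosen independently of $f$.

**Theorem 6.** *Let $\|f\|=1$ and $\mu\le\tau\le1$.*

*(a) Euclidean list decoding at threshold $\tau$ can be performed deterministically in time $N\cdot\mathrm{poly}(m,2^r,1/\tau)$.*

*(b) Given query access to $f$, a randomized algorithm running in time $\mathrm{poly}(m,2^r,1/\tau,\log(1/\delta))$ outputs a list which, with probability at least $1-\delta$, contains every column with $|\langle f,\varphi\rangle|^2\ge\tau$.*

*Proof.* Put $\eta=\tau^2/16$ and $\epsilon=\eta^2/2^{r+6}$. If $N<\epsilon^{-2}$, then Theorem 4 with $s=0$ is fast enough for both parts. Assume $1/N\le\epsilon^2$.

*Clipping.* Let $R=2/\sqrt\tau$. Put $g(x)=\sqrt N f(x)/R$ when this has modulus at most 1, and $g(x)=0$ otherwise. The discarded entries of $f$ contribute at most
$$N^{-1/2}\sum_{x:\,|f(x)|>R/\sqrt N}|f(x)|\ \le\ \frac1R\ =\ \frac{\sqrt\tau}{2}$$
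to the inner product with any column. Let $H=gg^*/N$. If $|\langle f,\varphi_{P,b}\rangle|^2\ge\tau$, it follows that
$$\varphi_{P,b}^*H\varphi_{P,b}\ge\Big(\frac{\sqrt\tau}{2R}\Big)^2=\eta .$$
Since $|g|\le1$, we also have $\sum_z|A_H(a,z)|^2\le1$ for every $a$.

*Offsets.* By [16], one can construct in polynomial time a multiset $S\subset F$ of size $O(m^2/\epsilon^2)$ such that
$$\big|\mathbb E_{a\in S}(-1)^{\mathrm{Tr}(za)}\big|\le\epsilon\qquad\text{for all }z\ne0 .$$
Let $n_a$ be the multiplicity of $a$ in $S$. Parseval's identity gives
$$\sum_a n_a^2\le(1/N+\epsilon^2)|S|^2\le2\epsilon^2|S|^2 .$$

Fix a column $\varphi_{P,b}$ that meets the threshold. The numbers $\pi_{b'}=\varphi_{P,b'}^*H\varphi_{P,b'}$ are nonnegative and sum to $\operatorname{tr}H\le1$. Fourier inversion of (3) gives
$$i^{-aPa^\top}A_H(a,L_P(a))=\sum_{b'}\pi_{b'}(-1)^{\mathrm{Tr}(b'a)} .$$
Multiplying by $(-1)^{\mathrm{Tr}(ba)}$ and averaging over $S$, we get
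$$\mathbb E_{a\in S}\big|A_H(a,L_P(a))\big|\ \ge\ \pi_b-\epsilon\ \ge\ 3\eta/4 .$$
Each term is at most 1. So at least a fraction $\eta/4$ of $S$ satisfies $|A_H(a,L_P(a))|\ge\eta/2$.

*Interpolation.* For each $a\in S$, compute a set $Z_a$ that contains every $z$ with $|A_H(a,z)|\ge\eta/2$ and no $z$ with $|A_H(a,z)|<\eta/4$. Then $|Z_a|\le16/\eta^2$. In part (a) we use a fast Walsh-Hadamard transform. In part (b) we use the Goldreich-Levin algorithm [17], in the form of [6, Theorem 2.1]. For a function bounded by 1, it produces such a set with failure probability $\delta'$ in time $\mathrm{poly}(m,1/\eta,\log(1/\delta'))$.

Give weight $n_a$ to the point $(a,z^{2^r})$ for each $z\in Z_a$, and apply Lemma 3 with $D=4^r$. Then
$$\Delta^2\le4^r\cdot2\cdot\frac{16}{\eta^2}\cdot2\epsilon^2|S|^2=\Big(\frac{\eta|S|}{8}\Big)^2,
\qquad
\sum_aw(a,p_P(a))\ge\frac{\eta|S|}{4}.$$
So $P$ is among the $\mathrm{poly}(m,2^r,1/\tau)$ candidates returned.

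It remains to find $b$ for each candidate $P$. In part (a), transform $f(x)i^{-xPx^\top}$ and keep the coefficients that meet the threshold. In part (b), apply the Goldreich-Levin algorithm to $g(x)i^{-xPx^\top}$ with threshold $\tau/4$. Take $\delta'$ to be $\delta$ divided by a bound on the total number of calls. ∎

We now pass from list decoding to sparse approximation. The method is iterative hard thresholding [18], with each gradient step restricted to the decoded list.

**Lemma 7.** *Let the columns $\psi_j$ of $\Psi$ be unit vectors with pairwise inner products at most $\gamma$ in modulus, and let $\kappa=k\gamma\le1/20$. For every $y$ and every integer $B\ge1$, a total of $2B$ calls to a Euclidean list decoder at threshold $\gamma$ suffice to find a $k$-sparse $\hat\alpha$ with*
$$\|y-\Psi\hat\alpha\|\le(1+19\kappa)\min_{\beta\ k\text{-sparse}}\|y-\Psi\beta\|+2^{-B}\|y\| .$$

*Proof.* By Gershgorin's theorem, every $2k$-sparse $v$ satisfies
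$$(1-2\kappa)\|v\|^2\le\|\Psi v\|^2\le(1+2\kappa)\|v\|^2. \tag{6}$$
Let $\alpha^*$ attain the minimum, and let $E=\|y-\Psi\alpha^*\|$.

Start from $\alpha=0$. Given a $k$-sparse iterate $\alpha$, put $\rho=y-\Psi\alpha$, and stop if $\rho=0$. Let $T$ be the union of the support of $\alpha$ and the list decoded from $\rho$. The next iterate $\alpha'$ consists of the $k$ largest entries, among those indexed by $T$, of
$$\alpha+\frac{\Psi^*\rho}{1+2\kappa}.$$
Only entries indexed by $T$ need to be computed. Completing the square shows that $\alpha'$ minimizes
$$M(\beta)=\|\rho\|^2-2\,\mathrm{Re}\langle\Psi^*\rho,\beta-\alpha\rangle+(1+2\kappa)\|\beta-\alpha\|^2$$
over $k$-sparse $\beta$ supported on $T$. By (6), every $k$-sparse $\beta$ satisfies
$$\|y-\Psi\beta\|^2\le M(\beta)\le\|y-\Psi\beta\|^2+4\kappa\|\beta-\alpha\|^2 .$$

If $j\notin T$, then $\alpha_j=0$, and coordinate $j$ contributes at least $-|\langle\rho,\psi_j\rangle|^2\ge-\gamma\|\rho\|^2$ to $M(\alpha^*)$. Setting all such coordinates of $\alpha^*$ to zero therefore raises $M$ by at most $\kappa\|\rho\|^2$. Also, (6) gives
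$$\|\alpha^*-\alpha\|^2\le\frac{2(E^2+\|\rho\|^2)}{1-2\kappa}.$$
Since $8/(1-2\kappa)<9$, we obtain
$$\|y-\Psi\alpha'\|^2\le M(\alpha')\le M(\alpha^*)+\kappa\|\rho\|^2\le(1+9\kappa)E^2+10\kappa\|\rho\|^2 .$$
Here $10\kappa\le1/2$ and $(1+9\kappa)/(1-10\kappa)\le1+38\kappa$. After $2B$ steps the squared error is at most $(1+38\kappa)E^2+4^{-B}\|y\|^2$. Take square roots. ∎

**Theorem 8.** *For every $r$ there are deterministic algorithms with the following guarantees. All exponents in the running times are absolute constants.*

*(a) If $k<\frac12(1+1/\mu)$, every $k$-sparse $\alpha$ is recovered exactly from $\Phi\alpha$ in time $\mathrm{poly}(N)$.*

*(b) Let $\mu\le\gamma\le1/(20k)$. For every $f$, a $k$-sparse $\hat\alpha$ with*
$$\|f-\Phi\hat\alpha\|\le(1+19k\gamma)\min_{\beta\ k\text{-sparse}}\|f-\Phi\beta\|+2^{-B}\|f\|$$
*is found in time $B\cdot\mathrm{poly}(N)$. It can also be found in time $BN\cdot\mathrm{poly}(m,2^r,1/\gamma)$.*

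*(c) Let $k\le N/(20\cdot4^r)$. For every matrix $H$, a combination $\hat H$ of $k$ matrices $\varphi\varphi^*$ is found in time $B\cdot\mathrm{poly}(N)$, such that*
$$\|H-\hat H\|_{\mathrm F}\le(1+19k\mu^2)\|H-H'\|_{\mathrm F}+2^{-B}\|H\|_{\mathrm F}$$
*for every such combination $H'$.*

*Proof.* (a) Tropp [2] shows that under this bound on $k$, Orthogonal Matching Pursuit selects a new column of the true support at each step, and so recovers $\alpha$ in at most $k$ steps. Each nonzero residual $\rho$ lies in the span of the true columns. Their Gram matrix has least eigenvalue at least $1-(k-1)\mu$. Hence
$$\max_\varphi|\langle\rho,\varphi\rangle|^2\ \ge\ \frac{1-(k-1)\mu}{k}\,\|\rho\|^2\ >\ \mu\|\rho\|^2 .$$
So Theorem 4 with $s=0$ finds the column that Orthogonal Matching Pursuit requires.

(b) Apply Lemma 7, using (5) and either Theorem 4 or Theorem 6(a).

(c) The matrices $\varphi\varphi^*$ are unit vectors in the Frobenius norm. By (5), their pairwise inner products are at most $\mu^2$. Theorem 4 with $s=0$ is a Euclidean list decoder for this dictionary at threshold $\mu^2$. Apply Lemma 7 with $\gamma=\mu^2$. ∎

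Part (c) applies to the covariance of a superposition of $k$ chirps with uncorrelated amplitudes, which is a combination of $k$ matrices $\varphi\varphi^*$. For $r=o(m)$ it allows $k=N^{1-o(1)}$.

Finally we return to the noise model of [1]. Let $k\le1/(20\mu)$ and $f=\Phi(\alpha_k+\xi)+\nu$, where $\alpha_k$ is $k$-sparse. Part (b) with $\gamma=\mu$, together with (6) and the triangle inequality, gives
$$\|\hat\alpha-\alpha_k\|\le3.2\,\|\Phi\xi+\nu\|+2^{1-B}\|f\| .$$
Suppose $\xi$ has independent centered Gaussian entries of variance $\sigma^2$. Since $\Phi\Phi^*=(\mathcal C/N)I$, Gaussian concentration gives $\|\Phi\xi\|\le1.1\,\sigma\sqrt{\mathcal C}$ and $\|\xi\|\ge0.9\,\sigma\sqrt{\mathcal C}$ with probability $1-e^{-\Omega(N)}$. On this event,
$$\|\hat\alpha-\alpha_k\|_2\le4\big(\|\xi\|_2+\|\nu\|_2\big)+2^{1-B}\|f\|_2 .$$
This is an $\ell_2/\ell_2$ bound of the form given in [1]. It holds simultaneously for all supports, all coefficients and all measurement noise.

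## V. Optimality of the Algorithm

We now show that the running time in Theorem 4 must grow like $N^{\Omega(s)}$, because the output can be that long. Linearized polynomials that vanish on a subspace have been used to build large lists for Reed-Solomon codes [19] and for Gabidulin codes [20]. Here we need symmetric forms that vanish on a large common subspace, and we obtain them from a Kummer extension.

**Theorem 9.** *Let $c\ge3$ be odd and $\ell=2^c-1$. Let $n$ be an odd multiple of $c$, and let $m=\ell n$. Let $h\ge-1$ be an odd integer with $hn\le2r\le m-1$. Put*
$$d=\frac{\max(h,0)\,n}{c},\qquad t=\Big\lfloor\frac rc\Big\rfloor-\Big\lfloor\frac d2\Big\rfloor .$$
*Then there is a unit vector $f$ with the following property. For at least $N^{t/\ell}$ matrices $P\in DG(m,r)$, the vector $f$ has exactly $2^{(m-hn)/2}$ nonzero coefficients in the basis $\{\varphi_{P,b}\}_b$, and each has squared modulus $2^{(hn-m)/2}$.*

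*Proof.* Let $q=2^c$ and $K=\mathbb F_{2^n}$, and let $\omega$ generate $K^*$. The odd number $\ell$ divides $|K^*|$, so $X^\ell-\omega$ is irreducible over $K$ [15, Theorem 3.75]. Hence $F=K(\theta)$ with $\theta^\ell=\omega$, and
$$F=\bigoplus_{j=0}^{\ell-1}K\theta^j .$$
We use two properties of this decomposition.

- Since $\theta^q=\omega\theta$, the map $y\mapsto y^q$ and its inverse preserve each line $K\theta^j$.
- If $\ell\nmid j$, multiplication by $\theta^j$ has zero diagonal in the basis $1,\theta,\dots,\theta^{\ell-1}$. So its trace over $K$ is zero, and $\mathrm{Tr}$ vanishes on $K\theta^j$.

Put $v=(\ell+h)/2$ and
$$V=\bigoplus_{j=0}^{v-1}K\theta^j,\qquad U=\bigoplus_{j=\ell-v}^{v-1}K\theta^j .$$
Then $|V|=2^{(m+hn)/2}$, and $U$ has dimension $d$ over $\mathbb F_q$. When $h=-1$ we have $U=0$.

Consider the $\mathbb F_q$-linear maps
$$\Lambda(y)=\sum_{-d/2<l\le\lfloor r/c\rfloor}\kappa_l\,y^{q^l},\qquad\kappa_l\in K,$$
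that vanish on $U$. Choose an $\mathbb F_q$-basis of $U$ in which every element lies on one of the lines $K\theta^j$. By the first property, vanishing at such an element is a single $K$-linear equation in the $\kappa_l$. The number $d$ is zero or odd, so there are $t+d$ unknowns and $d$ equations. Hence there are at least $|K|^t=N^{t/\ell}$ solutions $(\kappa_l)$.

To each solution associate the symmetric form
$$G(x,y)=\mathrm{Tr}\big(\theta x\Lambda(y)\big)+\mathrm{Tr}\big(\theta y\Lambda(x)\big).$$

*The form belongs to $DG(m,r)$.* In the notation of (1), a term with $l>0$ contributes $\theta\kappa_l$ to $u_{cl}$. A term with $l<0$ contributes $(\theta\kappa_l)^{q^{|l|}}$ to $u_{c|l|}$, and $c|l|<cd/2\le r$. The term with $l=0$ cancels.

*Different solutions give different forms.* The correspondence is additive, so it suffices to show that a nonzero solution gives a nonzero form. Let $l_0\le l_1$ be the least and greatest indices with $\kappa_l\ne0$. Then $\Lambda(y)^{q^{-l_0}}$ is given by a polynomial of degree $q^{l_1-l_0}$ with at least $q^d$ roots. Thus $l_1\ge l_0+d$. Since $l_0>-d/2$, we get $l_1>0$ and $-l_1<l_0$. No negative index contributes to $u_{cl_1}$, so $u_{cl_1}=\theta\kappa_{l_1}\ne0$.

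*The form vanishes on $V\times V$.* Let $x\in K\theta^j$ and $y\in K\theta^{j'}$ with $0\le j,j'<v$. Then $\theta x\Lambda(y)\in K\theta^{j+j'+1}$, where $0<j+j'+1<2\ell$. By the second property, its trace is zero unless $j+j'+1=\ell$. In that case $j'\ge\ell-v$, so $y\in U$ and $\Lambda(y)=0$. The other term of $G$ is handled in the same way.

Let $f=|V|^{-1/2}\mathbf 1_V$, and let $P$ be the matrix of one of these forms. By (4), the function $x\mapsto i^{xPx^\top}$ is a character of $V$. It agrees on $V$ with $(-1)^{\mathrm{Tr}(bx)}$ for exactly $N/|V|$ values of $b$. For these values $|\langle f,\varphi_{P,b}\rangle|^2=|V|/N$, and for all others the inner product is zero. ∎

The theorem has three consequences.

First, fix $c$ and an odd $h$ with $1\le h\le\ell-2$, and take $r=(hn-1)/2+s$ with $1\le s\le n$. Then $2^{(hn-m)/2}>2^{-s}\mu$ and $t>s/c-1$. So the list at threshold $2^{-s}\mu$ can have more than
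$$N^{(s/c-1)/\ell}$$
members. If $n\to\infty$ with $s=o(n)$, then $r/m\to h/(2\ell)$, and these limits are dense in $[0,\frac12]$. Along each of these families, Euclidean list decoding at threshold $2^{-s}\mu$ is possible in polynomial time if and only if $s$ stays bounded.

Second, take $s=c$ in the same families. Then $t\ge1$, so two different vectors with fewer than $2^c/\mu$ nonzero entries have the same measurements. The sparsity range in Theorem 8(a) is therefore optimal up to a constant factor.

Third, take $h=-1$. For every $r$, the list at threshold $N^{-1/2-1/(2\ell)}$ can have $N^{\lfloor r/c\rfloor/\ell}$ members. If $r\to\infty$ with $r=o(m)$, then $\mu=N^{-1/2+o(1)}$. Since $\ell$ can be arbitrarily large, the exponent $1/2$ cannot be improved even at the low end of the hierarchy.

These lower bounds concern Euclidean list decoding at the stated lengths. We do not determine whether the Hamming radius in Corollary 5 is optimal.
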